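# When does validation help the adaptive LASSO? A phase transition in expectile regression with Gaussian design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bousselmi and Ciuperca (2026) select variables by fitting an adaptive LASSO expectile estimator in every submodel on a training set and keeping the fit with the smallest validation loss. They ask what this search adds to the adaptive LASSO itself. We answer this for independent Gaussian covariates, errors with finite variance and bounded density, and deterministic penalties. The training size is $m$, the dimension is $m^{c+o(1)}$ with $0<c<1$, and the validation size is $m^{1+b+o(1)}\ge m$, with $b<2c$ if $c\le1/2$. For a fixed sparsity $s$ and $c\ne1/2$, we find the exact smallest signal that allows uniform support recovery. If $c<1/2$ and $b>0$, validation lowers it. If $c>1/2$, validation multiplies its square by $s^{1+\gamma}-(s-1)^{1+\gamma}$, where $\gamma$ is the power in the adaptive weights. For $s\ge2$ it is then better to discard the validation set. For a range of diverging $s$, the loss is a power of $m$. We also give a modified criterion that is consistent for every $c<1$ when $s$ is fixed and the validation size is much larger than $m\log m$.

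## 1. Introduction

Shao (1993) showed that cross-validation identifies a linear model of fixed dimension when the validation set dominates the training set. Yang (2007) extended this principle to comparisons of general regression procedures. In high dimension, Feng and Yu (2019) proved consistency within a restricted list of candidates, using many splits and unpenalized refitting.

The adaptive LASSO (Zou, 2006) selects variables in another way, by weighting each penalty with a preliminary estimate. Ciuperca (2021) proved its oracle properties in growing dimension for the expectile loss of Newey and Powell (1987). Ballout, Etievant and Viallon (2023) showed that the treatment of the weights matters when its penalty is cross-validated.

Bousselmi and Ciuperca (2026) combine the two approaches. Their criterion aCVS recomputes the weights in every submodel, fits the adaptive LASSO there, and compares the fits on a large validation set. They announce its consistency when the dimension grows as a power $c$ of the training size. They also ask why one should validate an estimator that already selects variables, and address this question by simulation.

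We answer it exactly for independent Gaussian covariates, under assumptions (A1)–(A3) below. Suppose that at most $s$ coefficients are nonzero, with $s$ fixed, and that each is at least $\sqrt{2r\log p}$ training standard errors from zero. For the usual power $\gamma=1$ and the best deterministic penalty, our main result, Theorem 3.2, gives the following critical values of $r$.

| Selector | $c<1/2$ and $b<2c$ | $1/2<c<1$, any $b\ge0$ |
|---|---|---|
| Adaptive LASSO on the training set alone | $1$ | $1$ |
| aCVS | $1-\min(b/2,\,1/2-c)/c$ | $2s-1$ |

The transition is caused by irrelevant variables that belong to a submodel but receive a zero coefficient. Each of them moves the preliminary estimates by about $m^{-1/2}$ standard errors, and the search can align these movements. Once $p\gg\sqrt m$, the search effectively chooses the weights. The penalty must then resist the whole of this movement spent on one irrelevant variable, whereas $s$ weak relevant variables have to share it.

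The sensitivity of a coefficient to the other regressors is an old theme (Leamer, 1983; see also Hu and Yang, 2026). Berk et al. (2013) used the choice of regressors to construct large post-selection statistics. Bachoc, Blanchard and Neuvial (2018) bounded the effect for nearly orthogonal least squares designs, and their bound has the order $p/\sqrt m$ that appears here. Our contribution is to determine its consequences for penalized selection. Conditioning on all columns but one, as we do repeatedly, is a standard device (El Karoui et al., 2013).

Section 2 defines the model and the selectors. Section 3 states the results, and Section 4 discusses their scope. The proofs are in Section 5.

## 2. Model and methods

We write $\|\cdot\|$ for the Euclidean and operator norms, $x_+=\max(x,0)$, and $\phi$ for the standard normal density. The restriction of a vector $v$ to an index set $J$ is $v_J$, padded with zeros when needed. The letter $C$ denotes a constant that may change between occurrences.

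Consider the model
$$Y_i=X_i^\top\beta^*+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
with $\beta^*\in\mathbb R^p$ and support $S=\{j:\beta_j^*\ne0\}$. For a fixed $\tau\in(0,1)$, put
$$\rho(x)=|\tau-1_{x<0}|x^2,\qquad g=\rho',\qquad h(x)=2|\tau-1_{x<0}|.$$
The sample is split, independently of the data, into a training set $\mathcal A$ of size $m$ and a validation set $\mathcal V$ of size $N$.

**(A1)** The errors are i.i.d. with a fixed law, a bounded density and finite variance, and $\mathbb E g(\varepsilon)=0$.

**(A2)** The $X_i$ are i.i.d. $\mathcal N(0,I_p)$ and independent of the errors.

**(A3)** We have $m\to\infty$, $N\ge m$, and
$$\frac{\log p}{\log m}\to c\in(0,1),\qquad \frac{\log(N/m)}{\log m}\to b\in[0,\infty),\qquad a:=\frac{\min(b,1)}2<c.$$

The last inequality is automatic if $c>1/2$, and means $b<2c$ otherwise. Bounded and logarithmic ratios $N/m$ correspond to $b=0$.

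For $M\subseteq\{1,\dots,p\}$, let $\widehat\beta^M$ minimize $\sum_{i\in\mathcal A}\rho(Y_i-X_i^\top\beta)$ over vectors supported in $M$. Given $\gamma\in(0,1]$ and a deterministic $\lambda=\lambda_n\ge0$, let $\widehat\beta^{M,\lambda}$ minimize
$$\sum_{i\in\mathcal A}\rho(Y_i-X_i^\top\beta)+m\lambda\sum_{j\in M}|\widehat\beta^M_j|^{-\gamma}|\beta_j|\tag{2}$$
over the same vectors. The criterion of Bousselmi and Ciuperca is
$$\mathrm{aCVS}(M)=\frac1N\sum_{i\in\mathcal V}\rho(Y_i-X_i^\top\widehat\beta^{M,\lambda}).$$
Their criterion CVS is the case $\lambda=0$.

Let $\widehat M$ be any minimizer of aCVS, and let $\widehat S$ be the support of $\widehat\beta^{\widehat M,\lambda}$. We compare $\widehat S$ with the support $\widetilde S$ of $\widehat\beta^{\{1,\dots,p\},\lambda}$. This is the ordinary adaptive LASSO, which ignores the validation set.

Finally, put $\kappa=\mathbb Eh(\varepsilon)$, $\sigma^2=\mathbb Eg(\varepsilon)^2$, $\nu^2=\mathbb Eh(\varepsilon)^2/\kappa^2$, and
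$$u=\frac{\sigma}{\kappa\sqrt m},\qquad D=\frac{\nu p}{\pi\sqrt m},\qquad \theta=c-\min\{a,(\tfrac12-c)_+\},\qquad \ell=\sqrt{2\theta\log m}.$$
Here $u$ is the asymptotic standard error of a training estimate. The number $D$ is the distance, in standard errors, by which the choice of $M$ can move that estimate (Lemma 5.3).

## 3. Asymptotic behavior of the model estimators

### 3.1. The critical penalty

Define
$$\lambda^*=\kappa u^{1+\gamma}\,\ell\,(\ell+D)^\gamma .$$
Under (A3), $\sqrt m\,\lambda^*$ tends to zero at a polynomial rate.

**Theorem 3.1.** *Assume (A1)–(A3), and let $S$ be fixed and nonempty.*

*(i) Suppose that $\min_{j\in S}|\beta_j^*|$ is bounded away from zero, $\liminf\lambda/\lambda^*>1$ and $\sqrt m\,\lambda\to0$. Then $\mathbb P(\widehat S=S)\to1$. If the nonzero coefficients do not depend on $n$, then also $|\widehat M|/p\to1/2$ in probability.*

*(ii) Suppose that $m^{-2a}\min_{j\in S}|\beta_j^*|^\gamma$ is bounded away from zero and $\limsup\lambda/\lambda^*<1$. Then $\mathbb P(\widehat S=S)\to0$.*

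When $b=0$, both parts apply to fixed coefficients.

**Remark 3.1.** Remark 3.1 of Bousselmi and Ciuperca (2026) concerns the minimizer $\widehat M$. Part (i) shows that $\widehat M$ must be distinguished from $\widehat S$: the minimizer contains about half of the irrelevant variables even when its fitted support is correct.

### 3.2. Case of fixed sparsity

A large critical penalty matters only if it hides relevant variables. We therefore compare the selectors with each one optimally tuned.

Let $\Theta(s,r)$ be the set of vectors with at most $s$ nonzero coordinates, each of absolute value at least $u\sqrt{2r\log p}$. We say that a selector has *boundary* $r^*$ if
$$\inf_{\beta^*\in\Theta(s,r)}\mathbb P(\text{the selector equals }S)$$
tends to $1$ for some deterministic sequence $\lambda$ whenever $r>r^*$, and tends to $0$ for every deterministic sequence $\lambda$ whenever $0<r<r^*$.

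**Theorem 3.2.** *Assume (A1)–(A3) with $c\ne1/2$, and fix $s\ge1$. Then $\widetilde S$ has boundary $1$, and $\widehat S$ has boundary*
$$r^*=\begin{cases}1-\dfrac{\min(b/2,\;1/2-c)}{c},&c<1/2,\\[2mm] s^{1+\gamma}-(s-1)^{1+\gamma},&c>1/2.\end{cases}$$

**Remark 3.2.** For $c>1/2$, the boundary does not depend on $b$, so no polynomial amount of validation data removes the loss. For $c<1/2$, the gain is relative to the adaptive LASSO on the training set. We do not claim a gain over the adaptive LASSO on all $n$ observations.

### 3.3. Case of diverging sparsity

When $s$ grows, the loss affects the rate.

**Theorem 3.3.** *Assume (A1)–(A3) with $c>1/2$. Let $s=\lfloor m^{\alpha}\rfloor$, where $0<\alpha<\min\{1-c,\,(2c-1)/(1+\gamma)\}$. For every fixed $r>4$, a suitable $\lambda$ gives $\inf_{\Theta(s,r)}\mathbb P(\widetilde S=S)\to1$. In contrast, for every $\gamma'\in(0,\gamma)$ and every deterministic sequence $\lambda$,*
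$$\inf_{\Theta(s,\,s^{\gamma'})}\mathbb P(\widehat S=S)\to0 .$$

### 3.4. A consistent criterion

The false selections constructed in the proof of Theorem 3.1(ii) have very small nonzero coefficients. This suggests excluding such fits, as hard thresholding does. Call $M$ *admissible* if $|\widehat\beta^M_j|\ge m^{-1/2}$ for all $j\in M$.

**Theorem 3.4.** *Assume (A1)–(A3) and $N/(m\log p)\to\infty$. Suppose that $|S|$ is bounded and $\sqrt m\min_{j\in S}|\beta_j^*|\to\infty$. Then the minimizer of CVS over admissible models equals $S$ with probability tending to one.*

One can take $m$ smaller than $n/\log p$ by an arbitrarily slowly diverging factor. The signal condition is then within such a factor of $\sqrt{\log p/n}$, the optimal order for the whole sample under Gaussian errors (Ndaoud and Tsybakov, 2020).

## 4. Conclusion

Under (A1)–(A3), the value of validating an adaptive LASSO over all submodels changes at $p=\sqrt m$. Below this dimension, a polynomially larger validation set improves the recovery boundary. Above it, the search controls the weights, and for $s\ge2$ no deterministic penalty restores the boundary of the ordinary adaptive LASSO.

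The results are asymptotic, and we report no numerical experiments. We do not treat correlated designs, data-dependent penalties, the case $c=1$, or the range $b\ge2c$ with $c\le1/2$. At $c=1/2$ we obtain the critical penalty but not the boundary.

## 5. Proofs of main results

"W.h.p." means with probability tending to one. We write $x\lesssim y$, or $x=\widetilde O(y)$, if $|x|\le(\log m)^Cy$ w.h.p. Error bounds are uniform over the indices and models concerned. Statements uniform over $\Theta$ are proved along arbitrary sequences $\beta^*$. Except in Lemma 5.4 and Theorem 3.3, $|S|$ is bounded. A variable is *active* if its penalized coefficient is nonzero.

### 5.1. Rescaling and preliminary lemmas

Let $X$ be the training design, with columns $x_j$, and let $\varepsilon$ be the vector of training errors. Put
$$G=g(\varepsilon),\qquad \hat u=\frac{\|G\|}{\kappa m}=u(1+o_P(1)),\qquad \mu=\beta^*/\hat u .$$
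We parametrize $\beta=\hat u(\mu+B)$ and define
$$F(B)=\frac1{\kappa m\hat u^2}\sum_{i\in\mathcal A}\{\rho(\varepsilon_i-\hat uX_i^\top B)-\rho(\varepsilon_i)\}.$$
Define $\Phi$ in the same way, with $\mathcal V$ and $N$ in place of $\mathcal A$ and $m$.

Let $Z=-\nabla F(0)=X^\top G/\|G\|$ and $V=-\nabla\Phi(0)$. Given all errors, these vectors are independent and have i.i.d. centered Gaussian coordinates. The standard deviations are $1$ and $q(1+o_P(1))$ respectively, where $q=\sqrt{m/N}$.

Let $H(B)$ be the diagonal matrix with entries $h(\varepsilon_i-\hat uX_i^\top B)$, and let $Q(B)=X^\top H(B)X/(\kappa m)$. Then
$$\nabla F(B)-\nabla F(B')=\bar Q(B-B'),$$
where a bar denotes the average over the segment concerned.

Let $T^M$ minimize $F$ over vectors supported in $M$, and put
$$G^M=g(\varepsilon-\hat uXT^M),\qquad U^M_j=-\nabla_jF(T^M)=x_j^\top G^M/\|G\|.$$
The rescaled preliminary estimate is $P^M=\widehat\beta^M/\hat u$. It equals $\mu+T^M$ if $M\supseteq S$. Set
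$$t^{1+\gamma}=\frac{\lambda}{\kappa\hat u^{1+\gamma}}=(1+o_P(1))\frac\lambda{\lambda^*}\,\ell(\ell+D)^\gamma,\qquad w^M_j=t^{1+\gamma}|P^M_j|^{-\gamma}\quad(j\in M),$$
and $w^M_j=\infty$ for $j\notin M$. The rescaled error $B^M=\widehat\beta^{M,\lambda}/\hat u-\mu$ minimizes $F(B)+\sum_jw_j^M|\mu_j+B_j|$, and $\widehat M$ minimizes $\Phi(B^M)$.

Finally, let $\eta=\sqrt{p/m}$ and $\mathcal B=\{B:\|B\|\le\sqrt p\log m\}$. Both $\eta$ and $\eta/D$ are polynomially small.

**Lemma 5.1.** *W.h.p., the singular values of $X/\sqrt m$ lie in $[1/2,2]$, and the eigenvalues of every $Q(B)$ lie in $[1/C,C]$. The entries of $Q(0)-I$ are $\widetilde O(m^{-1/2})$. For $B\in\mathcal B$ and $i\ne j$,*
$$\|Q(B)-I\|\lesssim\eta,\qquad \|(H(B)-H(0))X\|^2\lesssim m\eta,\qquad |Q_{ij}(B)|\lesssim\frac{1+|B_j|}{\sqrt m}+\eta^{3/2}.$$
*The bounds on $Q$ also hold for the Hessian of $\Phi$. In particular, $\Phi(B)\ge\|B\|^2/C-V^\top B$ for all $B$, and on $\mathcal B$,*
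$$\nabla\Phi(B)=B-V+\widetilde O(\eta\|B\|),\qquad \Phi(B)=\tfrac12\|B\|^2-V^\top B+\widetilde O(\eta\|B\|^2).\tag{3}$$

*Proof.* We treat the training set; the same argument applies to the larger validation set. Let $\chi_l\in[-1,1]$ be a fixed function of $(X_l,\varepsilon_l)$ such that
$$\mathbb E|\chi_l\,(v^\top X_l)(v'^\top X_l)|^k\le\varpi\,C^kk!$$
for all unit vectors $v,v'$ and all $k\ge1$. By Bernstein's inequality and a $1/4$-net of the sphere, the matrix $m^{-1}\sum_l\chi_lX_lX_l^\top$ is within $\widetilde O(\eta\sqrt\varpi+\eta^2)$ of its mean, whose norm is at most $C\varpi$. This holds simultaneously for any $m^{Cp}$ such functions.

The choices $\chi_l=1$ and $\chi_l=h(\varepsilon_l)/2$ give the spectral bounds and $\|Q(0)-I\|\lesssim\eta$. The bound on the entries of $Q(0)$ is the scalar Bernstein inequality.

Next,
$$h(\varepsilon_l-X_l^\top\vartheta)-h(\varepsilon_l)=(2-4\tau)\chi_l(\vartheta),\qquad \chi_l(\vartheta)=1_{\varepsilon_l<X_l^\top\vartheta}-1_{\varepsilon_l<0}.$$
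Let $\vartheta$ range over an $m^{-2}$-net of the ball of radius $C\eta\log m$, which contains $\hat u\mathcal B$ w.h.p. The bounded density gives $\mathbb E(|\chi_l(\vartheta)|\mid X_l)\le C|X_l^\top\vartheta|$. The preceding bound therefore applies to $\chi_l(\vartheta)$ and $|\chi_l(\vartheta)|$ with $\varpi\lesssim\eta$.

W.h.p. $\max_l\|X_l\|\le m$, so moving $\vartheta$ by $m^{-2}$ changes $\chi_l$ only if $|\varepsilon_l-X_l^\top\vartheta|\le1/m$. The indicator of this event has $\varpi=1/m$, so discretization costs $\widetilde O(\eta^2)$. This proves the two norm bounds. It also shows that each entry of $Q(B)-Q(0)$ is within $\widetilde O(\eta^{3/2})$ of the corresponding mean.

For $i\neq j$, the mean $\mathbb E[\chi_l(\vartheta)X_{li}X_{lj}]$ vanishes when $\vartheta_j=0$ and is $C$-Lipschitz in $\vartheta_j$. This gives the bound on $Q_{ij}(B)$. ∎

Put $\xi_{jk}=-Q_{jk}(0)Z_k$ for $j\ne k$, so that $|\xi_{jk}|\lesssim m^{-1/2}$.

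**Lemma 5.2.** *We have $\|T^M-Z_M\|\lesssim\eta\sqrt{|M|}$ and $\|G^M-G\|\lesssim\sqrt{|M|}$. For $j\in M$,*
$$T^M_j=(1+\widetilde O(\eta))\,U_j^{M\setminus j}=Z_j+\sum_{k\in M\setminus j}\xi_{jk}+\widetilde O\Big(\eta+\frac{\sqrt\eta\,|M|}{\sqrt m}\Big).\tag{4}$$

*Proof.* The normal equations give $T^M=\bar Q_{MM}^{-1}Z_M$. Hence $T^M\in\mathcal B$, and Lemma 5.1 gives the first bound. The second follows from $G^M-G=-\hat u\bar HXT^M$. The remainder
$$e^M:=G^M-G+\hat uH(0)XZ_M=-\hat u(\bar H-H(0))XT^M-\hat uH(0)X(T^M-Z_M)$$
has norm $\widetilde O(\sqrt{\eta|M|})$.

For $j\notin M$, this remainder is independent of $x_j$. There are at most $p^{k+1}$ pairs $(M,j)$ with $|M|=k$, so a Gaussian union bound gives $|x_j^\top e^M|\lesssim\sqrt\eta\,|M|$ for all of them. Thus
$$U^M_j=Z_j+\sum_{k\in M}\xi_{jk}+\widetilde O(\sqrt\eta\,|M|/\sqrt m).$$
For $j\in M$, subtracting the normal equations of $M\setminus j$ from those of $M$ gives $T_j^M=(\bar Q_{MM}^{-1})_{jj}U_j^{M\setminus j}$. This proves (4). ∎

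If $M\not\ni j$ is chosen independently of $x_j$, then $U_j^M-Z_j$ is conditionally Gaussian with standard deviation $\widetilde O(\eta)$. Hence
$$U^M_j=Z_j+\widetilde O(\eta)\tag{5}$$
simultaneously for polynomially many such pairs.

Let $z_0=(\log m)^{1/4}$, and call an index $k$ *quiet* if $|Z_k|\le z_0$.

**Lemma 5.3.** *(i) Let $K_r$ consist of the first $r$ entries of a deterministic list of distinct indices. Uniformly in $j$ and $r\ge\sqrt p$, and for either sign,*
$$\sum_{k\in K_r\setminus j}(\pm\xi_{jk})_+=(1+o_P(1))\,Dr/p .$$
*The same holds for the sum over quiet $k$. In particular, $|T_j^M-Z_j|\le(1+o_P(1))D$ for all $j\in M$.*

*(ii) Let $J\subseteq S$. Then $\|T_J^M-Z_J\|\le(1+o_P(1))D$ for all $M\supseteq J$. Every vector of $\mathbb R^J$ of norm at most $D$ is within $o_P(D)$ of $T^M_J-Z_J$ for some $M$ consisting of $S$ and quiet indices.*

*Proof.* Given the errors and $x_j$, the pairs $(\sqrt m\,Q_{jk}(0),Z_k)$, $k\neq j$, are i.i.d. centered Gaussian. Their variances are $\|H(0)x_j\|^2/(\kappa^2m)\to\nu^2$ and $1$. Their covariance is $x_j^\top H(0)G/(\kappa\sqrt m\|G\|)\lesssim m^{-1/2}$. These estimates are uniform in $j$.

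The positive part of a product of two independent standard normals has mean $1/\pi$. Truncation at $z_0\to\infty$ changes this mean by $o(1)$. Bernstein's inequality, a union bound and (4) give (i).

For (ii), put $\xi_{Jk}=(\xi_{jk})_{j\in J}$ and consider the convex set $\sum_{k\notin S}[0,1]\,\xi_{Jk}/D$. Condition on the errors and $X_J$. The same calculation shows that its support function $\sum_k(v^\top\xi_{Jk})_+/D$ tends to $\|v\|$, with or without the restriction to quiet $k$. So the set converges to the unit ball in Hausdorff distance.

Each of its points has a representation with at most $|J|$ fractional coefficients, obtained from a vertex of the polytope of representations. Rounding them changes the sum of the $\xi_{Jk}$ by $\widetilde O(m^{-1/2})=o(D)$. Now apply (4). ∎

Write $\mathrm{soft}(y,w)=\mathrm{sign}(y)(|y|-w)_+$.

**Lemma 5.4.** *For any weights $w_j\in[0,\infty]$, the minimizer $B$ of $F(B)+\sum_jw_j|\mu_j+B_j|$ satisfies*
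$$\mu_j+B_j=\mathrm{soft}(\mu_j+Z_j+\zeta_j,\,w_j),\qquad \zeta=B-Z-\nabla F(B).\tag{6}$$
*We have $\|\zeta\|\le C\|B\|$, and $\|\zeta\|\lesssim\eta\|B\|$ if $B\in\mathcal B$. If $w_j\ge|Z_j|$ for all $j\notin S$, or if $B$ is supported in $S$, then*
$$\|B\|^2\le C\sum_{j\in S}\big\{Z_j^2+\min(|\mu_j|,w_j)^2\big\}.$$

*Proof.* Equation (6) restates the optimality conditions, and $\zeta=(I-\bar Q)B$.

Let $B_j^\circ=\mathrm{soft}(\mu_j+Z_j,w_j)-\mu_j$. The vectors $-\nabla F(B)$ and $Z-B^\circ$ are subgradients of the penalty at $B$ and $B^\circ$. Monotonicity of subgradients and strong convexity of $F$ give
$$\|B-B^\circ\|\le C\|\nabla F(B^\circ)+Z-B^\circ\|\le C\|B^\circ\|.$$
Always $|B_j^\circ|\le|Z_j|+\min(|\mu_j|,w_j)$. In the first case, $B^\circ$ vanishes outside $S$. In the second, the weights outside $S$ can be made infinite without changing $B$. ∎

**Lemma 5.5.** *Replace a column $x$ of $X_M$ by $x+ze$, where $\|e\|=1$. Then $T^M$ is $C$-Lipschitz in $z$ as long as the singular values of $X_M/\sqrt m$ remain in $[1/3,3]$.*

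*Proof.* The fitted loss does not exceed the loss at zero, so $\|G^M\|+\sqrt m\,\hat u\|T^M\|\le C\|G\|$. Changing $z$ to $z'$ therefore changes the gradient at the old minimizer by at most $C|z-z'|$. Strong convexity concludes the proof. ∎

### 5.2. No false selection above the critical penalty

**Proposition 5.6.** *Suppose that $\liminf\lambda/\lambda^*>1$ and that $\min_M\Phi(B^M)\le(\log m)^C$ w.h.p. Then $\widehat S\subseteq S$ w.h.p. Moreover, for $M=\widehat M$, we have $\|B^M\|\lesssim1$ and*
$$P_j^M=\mu_j+T_j^M+\widetilde O(\eta)\qquad(j\in M).\tag{7}$$

*Proof.* Fix $\delta>0$ such that w.h.p. $t^{1+\gamma}\ge(1+2\delta)^{1+\gamma}\ell(\ell+D)^\gamma$. Let $J_0=\{j\notin S:|Z_j|>(1+\delta)\ell\}$. Its expected size is at most $2pm^{-(1+\delta)^2\theta}$. Since $c-\theta\le b/2$, w.h.p. $|J_0|\le1/q$, and $J_0$ is empty if $\theta=c$.

*Step 1: localization.* Let $M=\widehat M$, $B=B^M$ and $R=\|B\|$. Lemma 5.1 and $\|V\|\le C\sqrt p$ give $R\le C\sqrt p$. Also $\|\mu_{S\setminus M}\|\le R$.

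The gradient $\nabla_MF$ vanishes at both $P^M-\mu$ and $T^M$. Hence
$$(P^M-\mu-T^M)_M=\bar Q_{MM}^{-1}\bar Q_{M,S\setminus M}\,\mu_{S\setminus M}.$$
This vector has norm at most $CR$, so the segment lies in $\mathcal B$ and the norm is in fact $\widetilde O(\eta R)$. The same bound holds for $\zeta$.

Consider $j\in M\setminus(S\cup J_0)$ at which both vectors have a coordinate of size at most one. Lemma 5.3(i) gives $|Z_j+\zeta_j||P_j^M|^\gamma<t^{1+\gamma}$, so $j$ is inactive. Thus $B$ has at most $|S|+1/q+\widetilde O(\eta^2R^2)$ nonzero coordinates.

As $\|V\|_\infty\lesssim q$, we get $|V^\top B|\lesssim R+\eta R^2$, and then $R\lesssim1$. This proves (7) and $\widehat S\subseteq S\cup J_0$, which finishes the case $\theta=c$.

*Step 2: the case $\theta<c$.* Now $c<1/2$, $b<2c$ and $\max(q,D)=m^{\theta-c+o(1)}$. Choose $0<\delta'<\min(\delta\theta,c-\theta)$ and put $\omega=m^{\theta-c+\delta'}$. The expected number of indices with $\big||Z_j|-t\big|\le\omega$ is at most $4p\omega m^{-(1+\delta)^2\theta}\to0$. So w.h.p. there are none.

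Let $J=\{j\in M\setminus S:|Z_j|>t\}$ and $M'=M\setminus J$. Primes refer to $M'$. Equation (7) also holds for $M'$, because $S\setminus M'=S\setminus M$. In both models, therefore, $P_j=\mu_j+Z_j+O(D)$ for the included indices.

Irrelevant indices of $M'$ have weights at least $t\ge|Z_j|+\omega$ in both models. Indices of $J$ have $w_j\le t$, and so $|B_j|\ge\omega/2$. It follows that $\widehat S\setminus S=J$.

For $i\in S$, (6) gives $\min(|\mu_i|,w_i)\lesssim1$. The same holds for $w_i'$, since $w_i'\le2w_i$ when $|\mu_i|\ge\log m$. By Lemma 5.4, $\|B'\|\lesssim1$ and $B'$ is supported in $S$.

Suppose that $J\neq\emptyset$. The normal equations give $(P-P')_{M'}=-\bar Q_{M'M'}^{-1}\bar Q_{M'J}P_J$. Replacing the inverse by $I$ costs $\widetilde O(\eta^2\|P_J\|)$. The entrywise bound of Lemma 5.1 then gives, for $i\in S\cap M$,
$$|P_i-P_i'|\lesssim|J|\,(m^{-1/2}+\eta^{3/2})\le|J|\,m^{-\delta'}\omega^2 .$$
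The last inequality uses $2(\theta-c)=\max(-b,2c-1)>-1/2$ and $3(c-1)/4\le\max(-1/2,2c-1)$.

For $t\ge2$, the map $x\mapsto\mathrm{soft}(y,t^{1+\gamma}|x|^{-\gamma})$ is $2$-Lipschitz on $|x-y|\le1$. Indeed, where it is nonzero, $|x|\ge1$ and its derivative is at most $|y|/|x|$ in size. Put $\Delta=B-B'$. Since $\|\zeta-\zeta'\|\lesssim\eta\|\Delta\|$, equation (6) yields
$$\|\Delta_S\|\lesssim\eta\|\Delta\|+|J|m^{-\delta'}\omega^2 .$$
By (3), the coordinates of $\nabla\Phi(B')$ are $\widetilde O(1)$ on $S$ and $\widetilde O(q+\eta)$ on $J$. Strong convexity gives
$$\Phi(B)-\Phi(B')\ge\|\Delta\|^2/C-\widetilde O\big((q+\eta)\sqrt{|J|}\,\|\Delta\|+|J|m^{-\delta'}\omega^2\big).$$
This is positive, because $\|\Delta\|\ge\sqrt{|J|}\,\omega/2$. That contradicts the optimality of $M$. ∎

### 5.3. Proof of Theorem 3.1

Let $\mathcal F$ be generated by the errors and the relevant columns of both samples. In both parts of the theorem, for $j\in S\subseteq M$,
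$$w^M_j\le C\sqrt m\,\lambda\,|\beta_j^*|^{-\gamma}.$$

**Part (i).** The relevant weights are $o(1)$, so $\Phi(B^S)=O_P(1)$. Proposition 5.6 gives $\widehat S\subseteq S$ and $\|B^{\widehat M}\|\lesssim1$. Since $|\mu_j|\ge\sqrt m/C$ on $S$, we have $\widehat S=S$ w.h.p.

Now let the coefficients be fixed. If the fit in $M$ has support $S$, then $\nabla_iF(B^M)=-\mathrm{sign}(\beta_i^*)w_i^M$ for $i\in S$. Subtract the same equations for the model $S$, and linearize the weights. This gives
$$B_i^M-B_i^S=\frac{\gamma\lambda}{\kappa}\big\{|\beta_i^*|^{-1-\gamma}(T_i^M-T_i^S)+o_P(D)\big\}.$$
Between these two fits, $\nabla_S\Phi=Z_S-V_S+o_P(1)$. Put $v_i=(Z_i-V_i)|\beta_i^*|^{-1-\gamma}$ and $f_k=\sum_{i\in S}v_i\xi_{ik}$. By (4),
$$\Phi(B^M)-\Phi(B^S)=\frac{\gamma\lambda}\kappa\Big\{\sum_{k\in M\setminus S}f_k+o_P(D)\Big\}.$$

Consider the model consisting of $S$ and the quiet indices with $f_k<0$. Its fit has support $S$, because quiet irrelevant indices have weights at least $\ell/2$. As in Lemma 5.3, the indices that are not quiet contribute $o_P(D)$ to $\sum_k|f_k|$. By optimality, the sum of $|f_k|$ over the symmetric difference of $\widehat M\setminus S$ and $\{k\notin S:f_k<0\}$ is therefore $o_P(D)$.

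Given $\mathcal F$, the variables $\sqrt mf_k/(\nu\|v\|)$ are i.i.d. Their law tends to that of a product of two independent standard normals, which is symmetric and has no atom. Also $1/\|v\|=O_P(1)$. So the symmetric difference has $o_P(p)$ elements, and $|\widehat M|/p\to1/2$.

**Part (ii).** Fix a small $\delta>0$ such that w.h.p.
$$t^{1+\gamma}\le(1-4\delta)^{1+\gamma}\ell(\ell+D)^\gamma .$$
Put $d=m^{-a-\delta'}$, where $\delta'>0$ is sufficiently small in terms of $\delta,a,c,\gamma$. Then $w_j^M\le d^2$ for $j\in S\subseteq M$. Every fit with support $S$ is thus within $Cd^2$ of $T^S$, and its score is $\Phi(T^S)+\widetilde O(d^2)$. We construct a fit with a smaller score.

*Step 1: a sufficient condition.* For $j\notin S$, write $U_j=U_j^S$, $Q^0=Q(T^S)$, and
$$L_j=\nabla_j\Phi(T^S)-Q^0_{jS}v,\qquad v=(Q^0_{SS})^{-1}\nabla_S\Phi(T^S)=Z_S-V_S+\widetilde O(\eta).$$
Given $\mathcal F$, the pairs $(U_j,L_j)$ are i.i.d. centered Gaussian. The two terms of $L_j$ are independent, with standard deviations of orders $q$ and $\|v\|/\sqrt m$. So $L_j$ has standard deviation $\varsigma=m^{-a+o_P(1)}$.

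The correlation of $U_j$ and $L_j$ is at most $C\|X_S^\top H(T^S)G^S\|/m$ in size. This is $\widetilde O(m^{-1/2})$, because $hg$ is Lipschitz and hence $\|H(T^S)G^S-H(0)G\|\lesssim1$.

Decompose $x_j=x_j^\perp+z_jG^S/\|G^S\|$ orthogonally, so that $U_j=z_j\|G^S\|/\|G\|$. Call $j$ *favorable* if $L_j$, evaluated at $z_j=0$, is at most $-\varsigma$. Given $\mathcal F$, this event is independent of $z_j$ and has probability bounded below. W.h.p. every favorable index has $L_j\le-\varsigma/2$.

It suffices to find a favorable $j$ and a model $M\supseteq S\cup\{j\}$ such that
$$d\le U_j-w_j^M\le2d,\qquad w_k^M\ge|Z_k|+1\quad\text{for }k\in M\setminus(S\cup\{j\}).\tag{8}$$
To see this, let $B$ be the penalized minimizer with weights $w^M$ among vectors supported in $S\cup\{j\}$. Strong convexity gives $\|B-T^S\|\le Cd$. For the other indices, $|\nabla_kF(B)|\le|Z_k|+\widetilde O(\eta)$, so $B=B^M$.

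Between $T^S$ and $B$, each training residual moves by $\widetilde O(d/\sqrt m)$. Only $\widetilde O(1+d\sqrt m)$ residuals are that close to zero. This follows from the bounded density and Chernoff's bound, applied on an $m^{-2}$-net of the unit ball of coefficients in $\mathbb R^S$. Hence the entries of $\bar Q-Q^0$ are $\widetilde O(1/m+d/\sqrt m)=O(d)$.

The optimality conditions on $S$ give
$$(B-T^S)_S=-\bar Q_{SS}^{-1}\bar Q_{Sj}B_j+O(d^2).$$
The condition at $j$ then gives
$$w^M_j\ge U_j-(\bar Q_{jj}-\bar Q_{jS}\bar Q_{SS}^{-1}\bar Q_{Sj})B_j-O(d^2).$$
The Schur complement lies in $[1/C,C]$, so $B_j\ge d/C$. Consequently,
$$\Phi(B)-\Phi(T^S)=L_jB_j+\widetilde O(d^2)\le-\varsigma d/C+\widetilde O(d^2).$$
As $\varsigma/d=m^{\delta'+o_P(1)}$, this fit beats every fit with support $S$.

It remains to obtain (8). We condition on $\mathcal F$, which determines $t$. Put $\ell_0=\sqrt{2(c-a)\log m}\le\ell$.

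*Step 2: the case $t\le(1-\delta)\ell_0$.* Take $M=S\cup\{j\}$, and let $z_j$ vary in $[0,z_1]$, where $z_1=(1-\delta/2)\ell_0$. Along this interval, the residuals differ from the errors by $\widetilde O(m^{-1/2})$, and only $\widetilde O(\sqrt m)$ errors are that small. So the averaged Hessian on $M$ is $I+\widetilde O(m^{-1/2})$, and $T_j^M=(1+o(1))U_j$. By Lemma 5.5, $T_j^M$ is also $C$-Lipschitz in $z_j$.

These two properties hold w.h.p. for all $j$, and they depend only on $\mathcal F$ and $x_j^\perp$. They imply that $(U_j-w_j^M)_+$ is $C$-Lipschitz in $z_j$, vanishes at $0$, and exceeds $1$ at $z_1$. It therefore lies in $[d,2d]$ on a set of length at least $d/C$.

W.h.p. there are at least $p/C$ favorable indices. Their $z_j$ are independent standard normals, and
$$p\,d\,\phi(z_1)=m^{(c-a)\{1-(1-\delta/2)^2\}-\delta'+o(1)}\to\infty .$$
So (8) holds for one of them w.h.p.

*Step 3: the target when $t>(1-\delta)\ell_0$.* Partition the irrelevant indices deterministically into $\mathcal P_1,\mathcal P_2,\mathcal P_3$, with $|\mathcal P_1|=|\mathcal P_3|=\lfloor p/\log m\rfloor$. Put $\omega=\min(1,D)/\log m$. Let $j$ be the first favorable index of $\mathcal P_1$ such that
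$$U_j\in\begin{cases}[t-2\omega,\;t-\omega],&\text{if }t\le(1-\delta)\ell,\\ [(1-3\delta)\ell,\;(1-2\delta)\ell],&\text{if }t>(1-\delta)\ell.\end{cases}$$
In the first case, $\ell>\ell_0$. This forces $a>(1/2-c)_+$, so that $p\omega=m^{\theta+o(1)}$ and $d=o(\omega)$. In both cases, the number of suitable indices is binomial with polynomially large mean. So $j$ exists w.h.p.

For $i=1,2$, let $\psi_i=\{t^{1+\gamma}/(U_j-id)\}^{1/\gamma}$. The first condition in (8) holds if $T_j^M\in[\psi_1,\psi_2]$. By (4) and (5),
$$T_j^{S\cup\{j\}}<t\le\psi_1,\qquad \psi_1+d\le\psi_2\le2\psi_1,\qquad \psi_2\le Z_j+(1-2\delta)D.\tag{9}$$
For the last inequality, note that $\psi_2-Z_j=O(\omega)$ in the first case, and $\psi_2\le(1-4\delta)(\ell+D)$ in the second.

Let $K$ consist of the first $p'=\min(|\mathcal P_2|,\lceil2\psi_2p/D\rceil)$ indices of $\mathcal P_2$, and put $D'=Dp'/p$. Then
$$p'\ge\sqrt p,\qquad \min(D/2,1)\le D'\le3\psi_2,\qquad \psi_2\le Z_j+(1-\delta)D'.$$
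For models of size at most $p'+O(1)$, the remainder in (4) is $o(D')$.

*Step 4: hitting the target.* The target interval may be much shorter than the remainder in (4), so the expansion alone is not enough.

Start from $M=S\cup\{j\}$ and examine the indices of $K$ in order. Call $k$ *eligible* if it is quiet and $\xi_{jk}>0$. Add an eligible $k$ if $T_j^{M\cup\{k\}}<\psi_1$, and refuse it otherwise.

By (4), the sum of $\xi_{jk}$ over the added indices is at most $(1-\delta+o(1))D'$. By Lemma 5.3, the sum over all eligible indices is $(1+o(1))D'$. Hence at least $p'/(\log m)^C$ indices are refused.

Given a current model $M$ and a new column $x\sim\mathcal N(0,I_m)$, put $z=x^\top G^M/\|G^M\|$. Let $T_j(x)$ be the rescaled coefficient of $j$ after adding $x$. We say that:

- $x$ *crosses* if $|z|\le2z_0$, the singular values of $(X_M,x)/\sqrt m$ lie in $[1/2,2]$, and $T_j(x)\ge\psi_1$;
- $x$ *lands* if $|z|\le2z_0$ and $T_j(x)\in[\psi_1,\psi_2]$.

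Each examined column is independent of the current model. By (5), w.h.p. every refused column crosses. The expected number of crossings made from models with conditional crossing probability below $m^{-\delta'}$ is at most $p'm^{-\delta'}$. By Markov's inequality, w.h.p. some visited model has crossing probability at least $m^{-\delta'}$. Take the first such model.

Fix the component of $x$ orthogonal to $G^M$ and vary $z$. At $z=0$, the new column has zero score, so the fit is unchanged and $T_j(x)<\psi_1$. If some point of this line crosses without landing, Lemma 5.5 and (9) show that the line contains a landing set of length at least $d/C$. By Fubini's theorem, the landing probability is at least
$$d\,\phi(2z_0)\,m^{-\delta'}/C=m^{-a-2\delta'-o(1)}.$$
The columns in $\mathcal P_3$ are independent of the chosen model, and $2\delta'<c-a$. So one of them lands w.h.p. Add it to the model.

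The first condition in (8) now holds. Every other irrelevant index $k$ in the model has $|Z_k|\le3z_0$, by construction and (5). By (4) and Lemma 5.3(i), $|T_k^M|\le3z_0+3D'\le C\psi_1$. Thus
$$w_k^M\ge(U_j-d)/C\ge3z_0+1,$$
since $U_j\ge\sqrt{\log m}/C$. This is the second condition in (8). ∎

### 5.4. Proof of Theorem 3.2

Write $\ell_p=\sqrt{2\log p}$.

**The ordinary adaptive LASSO.** By (4) and (5), the full model has $P_j=\mu_j+Z_j+\widetilde O(\eta)$. If $r>1$, choose $\lambda$ so that $t/\ell_p\to r^{1/4}$. Then w.h.p. $w_j\ge t\ge|Z_j|+1$ outside $S$, and $w_j\le t\le|\mu_j+Z_j|-1$ on $S$. Lemma 5.4 gives $\widetilde S=S$.

If $r<1$, take $S=\{1\}$ with the smallest permitted coefficient. On the event $\widetilde S=S$, Lemma 5.4 gives $\|\zeta\|\lesssim\eta$, and so
$$\max_{j>1}|Z_j|-o(1)\le t\le|\mu_1+Z_1|+o(1).$$
This has probability tending to zero.

**Two reductions.** Suppose that $\|B^M\|\lesssim1$ and that the fit has support $A\subseteq S$. By (3) and (6),
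$$2\Phi(B^M)\simeq\sum_{j\in A}(w^M_j)^2+\sum_{j\in S\setminus A}\mu_j^2\simeq\sum_{j\in S}\min(w^M_j,|\mu_j|)^2,\tag{10}$$
where $x\simeq y$ means $x=(1+o_P(1))y+o_P(\log m)$.

For the negative statements, pass to a subsequence on which $\lambda/\lambda^*$ has a limit in $[0,\infty]$. If this limit is below one, apply Theorem 3.1(ii) with a single coefficient equal to $m^{1/\gamma}$. We may therefore assume that the limit is at least one.

**The case $c<1/2$.** Here $D\to0$ and $\ell^2\sim r^*\ell_p^2$.

If $r>r^*$, choose $\delta>0$ and $\lambda$ so that $t/\ell\to1+\delta$ and w.h.p. $|\mu_j|\ge(1+2\delta)\ell$ on $S$. Then $w_j^S\le t$ on $S$, so Proposition 5.6 applies. By (7), $w_j^{\widehat M}=(1+o_P(1))w_j^S$ for $j\in\widehat S$. By (10), any missing index would make the score exceed $\Phi(B^S)$ by at least $\ell^2/C$. Hence $\widehat S=S$ w.h.p.

If $r<r^*$, take $S=\{1\}$ with the smallest permitted coefficient. Any fit with support $S$ has $\zeta_1=o_P(1)$ and $P_1=\mu_1+O_P(1)$. Since $t\ge(1-o_P(1))\ell$, we get $w_1\ge t>|\mu_1+Z_1+\zeta_1|$. This contradicts (6), so w.h.p. no such fit exists.

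**The case $c>1/2$.** Here $\ell\sim\ell_p$ and $\ell=o(D)$. Define $\varrho$ by $t^{1+\gamma}=\varrho\,\ell D^\gamma$. Then
$$\varrho=(1+o_P(1))\lambda/\lambda^*,\qquad w_j=\varrho\,\ell\,|P_j/D|^{-\gamma}.$$
Quiet irrelevant indices have weights at least $\ell/2$. By Lemma 5.4, equation (10) applies to any model consisting of $S$ and quiet indices, provided that $\min(|\mu_j|,w_j)\lesssim1$ on $S$.

*Sufficiency.* For $A\subseteq S$, define
$$\Gamma(A)=\min\Big\{\sum_{j\in A}\big(|\mu_j|/D+y_j\big)^{-2\gamma}:\ y\ge0,\ \|y\|\le1\Big\},\qquad\Gamma(\emptyset)=0 .$$
Let $k=|A|$ and $\bar s=|S|\le s$. Equal coordinates give $\Gamma(A)\le k^{1+\gamma}$.

For $k\ge1$, multiply an optimal $y$ for $A$ by $\sqrt{k/\bar s}$, and assign $\bar s^{-1/2}$ to each index of $S\setminus A$. This gives
$$\Gamma(S)\le(\bar s/k)^\gamma\,\Gamma(A)+(\bar s-k)\bar s^\gamma .$$
By convexity of $x^{1+\gamma}$, it follows that
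$$\Gamma(S)-\Gamma(A)\le\bar s^{1+\gamma}-k^{1+\gamma}\le(\bar s-k)\,r^*.\tag{11}$$
This also holds for $k=0$.

Let $r>r^*$. Take $\lambda=\varrho_0\lambda^*$, where $\varrho_0>1$ and $\varrho_0^2r^*<r$. At the minimum defining $\Gamma(S)$, each $|\mu_j|/D+y_j$ is bounded away from zero. Lemma 5.3(ii) and (10) therefore provide a model with
$$2\Phi\le\ell^2\{\varrho_0^2\Gamma(S)+o_P(1)\}.$$
So Proposition 5.6 applies, and $A=\widehat S\subseteq S$. By (7) and Lemma 5.3(ii), $\|P_A^{\widehat M}-\mu_A\|\le(1+o_P(1))D$. Then (10) gives
$$2\Phi(B^{\widehat M})\ge\ell^2\{\varrho_0^2\Gamma(A)+r(\bar s-k)-o_P(1)\}.$$
In view of (11), these two bounds force $k=\bar s$.

*Necessity.* Let $r<r^*$, and take $s$ coefficients equal to $u\sqrt{2r\log p}$. A fit with support $S$ has $\|B\|\lesssim1$ by Lemma 5.4, and $\|P_S\|\le(1+o_P(1))D$ by Lemma 5.3. Jensen's inequality and (10) give
$$2\Phi\ge(1-o_P(1))\,\varrho^2\ell^2s^{1+\gamma}.$$
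On the other hand, Lemma 5.3(ii) provides a model consisting of $S$ and quiet indices in which $s-1$ relevant indices have $P_j=(1+o_P(1))D/\sqrt{s-1}$. If $s=1$, take the model $S$ instead. For this model, (10) gives
$$2\Phi\le(1+o_P(1))\,\ell^2\{\varrho^2(s-1)^{1+\gamma}+r\}.$$
Since $\varrho\ge1-o_P(1)$ and $r<s^{1+\gamma}-(s-1)^{1+\gamma}$, it beats every fit with support $S$ w.h.p. ∎

### 5.5. Proof of Theorem 3.3

For $\widetilde S$, choose $\lambda$ so that $t/\ell_p\to1+\delta$, where $0<\delta<\sqrt r-2$. As above, w.h.p. $w_j\ge|Z_j|+1$ outside $S$, and $w_j\le t\le|\mu_j+Z_j|-1$ on $S$. Lemma 5.4 gives $\|B\|\lesssim\sqrt s$ and $\|\zeta\|\lesssim\eta\sqrt s$. The latter is polynomially small because $\alpha<1-c$. Hence $\widetilde S=S$ w.h.p.

For $\widehat S$, Theorem 3.1(ii) again allows us to assume $\lambda\ge\lambda^*/2$. Take $s$ coefficients of the smallest permitted size, and suppose that some fit has support $S$. Lemma 5.4 gives $\|\zeta\|^2\lesssim s^{1+\gamma'}$. Every relevant variable is active, so
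$$\sum_{j\in S}w_j^2\le\|(\mu+Z+\zeta)_S\|^2\lesssim s^{1+\gamma'}.$$
By Lemma 5.2 and $s^{1+\gamma}\le D^2$,
$$\|P_S\|\le\|\mu\|+\|Z_S\|+\widetilde O(\eta\sqrt p)\lesssim D .$$
Jensen's inequality now gives
$$\sum_{j\in S}w_j^2\ge t^{2+2\gamma}s^{1+\gamma}\|P_S\|^{-2\gamma}\ge s^{1+\gamma}/(\log m)^C .$$
Since $\gamma'<\gamma$, the two bounds are incompatible. ∎

### 5.6. Proof of Theorem 3.4

Here $\|V\|_\infty=o_P(1)$. The model $S$ is admissible w.h.p., and its score is $\frac12\|Z_S\|^2+o_P(1)$.

For an admissible $M$, the error $B=P^M-\mu$ has $|B_j|\ge1/C$ on $M\setminus S$. Therefore $\|B\|_1\le C(\|B\|+\|B\|^2)$. By Lemma 5.1, the minimizing model has $\|B\|=O_P(1)$.

This model contains $S$ w.h.p., because $\min_{j\in S}|\mu_j|\to\infty$. It also has $O_P(1)$ elements. Lemma 5.2 and (3) then give
$$\Phi(B)=\tfrac12\|Z_S\|^2+\tfrac12\|B_{M\setminus S}\|^2+o_P(1).$$
If $M\ne S$, the second term is at least $1/C$, which contradicts optimality. ∎
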